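# A short proof of a corrected convergence theorem for a primal-dual interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griva, Shanno, Vanderbei and Benson stated a global convergence theorem for a primal-dual interior-point method without assuming bounded iterates. We show by two examples that the statement is false as printed, and give a short proof of a corrected one. We assume that the objective is bounded below, that the constraints satisfy their growth condition, and that regularization and backtracking obey the usual safeguards. Along the multiplier updates, or along the penalty updates if the former are finite in number, the primal iterates are bounded and their limit points are stationary for the constraint violation. The feasible ones are Fritz John points, and are KKT points under the Mangasarian–Fromovitz condition. If both kinds of update stop, the method stalls at solutions of a barrier system. A one-line amendment excludes this.

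*Key words:* Interior-point method, augmented Lagrangian, global convergence, counterexample.

## 1. Introduction

Griva, Shanno, Vanderbei and Benson [10] analyzed a variant of the LOQO algorithm [11] that falls back on minimizing an augmented Lagrangian when a Newton step is rejected. Under assumptions (A1)–(A5), recalled below, their Theorem 1 makes two assertions:

- **(I)** Every limit point of the primal iterates is stationary for the $l_2$ norm of the constraint violation.
- **(II)** Every feasible limit point is a first-order optimality point of the problem.

The theorem cannot be proved in this form, because (II) is false. An inner minimization can run forever and converge to an interior point with $\nabla f\ne0$, even on a strongly convex problem (Example 1). The multiplier updates can also converge to a feasible point that has no Lagrange multipliers (Example 2).

We therefore prove a corrected theorem for the same algorithm. It needs only (A1), (A2) and two implementation rules that are implicit in [10]. It gives (I) and (II) along the multiplier updates or, if these stop, along the penalty updates, with (II) in Fritz John form unless a constraint qualification holds. If both kinds of update stop, it gives (I) for the entire sequence. Otherwise we neither prove nor refute (I) for the remaining iterates. The treatment of infeasible limits in [10, (59)–(63)] is likewise confined to the ends of inner minimizations.

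The proof in [10] is the only one we know for this algorithm. It uses six lemmas of local analysis, a rate theorem for the method of multipliers, and two lemmas on series. We need none of these. Cases are distinguished by counting updates, one invariant replaces the local analysis, and one monotone quantity replaces the series.

Several ingredients are borrowed. Lemma 2 and the Schur complement computation streamline [10, Lemmas 2 and 3], and Lemma 3 is the classical Armijo argument [3, Section 1.2]. Dividing a merit function by its penalty parameter is a known device, used for example in [6] and in [10] itself. Splitting cases by the number of multiplier updates and passing to the limit after this division are standard for augmented Lagrangian methods [4, Chapter 6], [7]. Related barrier methods are studied in [2, 8]. The short proofs in [5, 8] concern other algorithms, which safeguard the multipliers and take the solvability of subproblems as an assumption. Nontermination of an inner loop under a relative error test is considered, for convex problems, in [9].

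## 2. Problem formulation

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $A(x)$ be the Jacobian of $h$. The problem is

$$\min f(x)\quad\text{s.t.}\quad h(x)\ge0. \tag{1}$$

For $\mu>0$, the barrier problem is to minimize $f(x)-\mu\sum_i\log w_i$ subject to $h(x)=w$. Its first-order system is

$$\nabla f(x)-A(x)^Ty=0,\qquad WYe=\mu e,\qquad h(x)=w, \tag{2}$$

where $W=\operatorname{diag}(w)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. Unmarked norms are $l_\infty$ norms.

Put $v_i(x)=\min\{h_i(x),0\}$ and $V(x)=\|v(x)\|_2$. Since $\nabla(V^2)=2A^Tv$, we call $x$ *stationary for $V$* if $A(x)^Tv(x)=0$. Every feasible point has this property.

A feasible $x$ is a *Fritz John point* if some nonzero $(u_0,u)\ge0$ satisfies

$$u_0\nabla f(x)=A(x)^Tu,\qquad u_ih_i(x)=0,\quad i=1,\dots,m. \tag{3}$$

It is a *KKT point* if one can take $u_0=1$. The Mangasarian–Fromovitz constraint qualification (MFCQ), in its dual form, says that no such pair has $u_0=0$.

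## 3. Assumptions

Our proof uses the first two assumptions of [10].

**A1.** $\bar f:=\inf_{\mathbb R^n} f>-\infty$.

**A2.** There is a constant $C>0$ such that

$$\min_i h_i(x)\to-\infty\quad\text{as }\|x\|\to\infty, \tag{4}$$

$$\sqrt{\log\big(1+|\max_i h_i(x)|\big)}\le C-\min_i h_i(x)\quad\text{for all }x. \tag{5}$$

The other three matter only for the examples, which satisfy all five.

**A3.** At each local minimizer of (1), the active gradients are independent, and strict complementarity and second-order sufficiency hold.

**A4.** For each $\mu>0$, the Hessian of $f-\mu\sum_i\log h_i$ is positive definite at each of its local minimizers.

**A5.** The Hessians of $f$ and of the $h_i$ are Lipschitz on $\mathbb R^n$.

## 4. Interior-point algorithm

Write $p=(x,w)$, $z=(p,y)$, $\rho=w-h(x)$ and $\sigma=\nabla f(x)-A(x)^Ty$. The merit functions are

$$\nu_\mu(z)=\max\{\|\sigma\|,\|\rho\|,\|WYe-\mu e\|\},\qquad \nu=\nu_0,$$

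$$\mathcal L_{\beta,\mu}(p,y)=f(x)-\mu\sum_i\log w_i+y^T\rho+\frac\beta2\|\rho\|_2^2 .$$

Note that $|\nu-\nu_\mu|\le\mu$. With $\hat y=y+\beta\rho$ and $\mathcal L=\mathcal L_{\beta,\mu}(\cdot,y)$, differentiation gives

$$\begin{gathered}\nabla_x\mathcal L=\nabla f-A^T\hat y,\qquad \nabla_w\mathcal L=\hat y-\mu W^{-1}e,\\ \nu_\mu(p,\hat y)=\max\{\|\nabla_x\mathcal L\|,\|\rho\|,\|W\nabla_w\mathcal L\|\}.\end{gathered} \tag{6}$$

Let $H=\nabla^2f-\sum_iy_i\nabla^2h_i$. The search direction solves

$$\begin{bmatrix}H+\lambda_pI&0&-A^T\\0&Y&W\\A&-I&\lambda_dI\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta w\\\Delta y\end{bmatrix}=\begin{bmatrix}-\sigma\\\mu e-WYe\\\rho\end{bmatrix}. \tag{7}$$

With $\kappa=\max\{0.95,1-r\}$, where $r$ is the reference value kept by the algorithm, the trial steplengths are

$$\alpha_p=\min\Big\{1;\,-\kappa\frac{w_i}{\Delta w_i}:\Delta w_i<0\Big\},\qquad \alpha_d=\min\Big\{1;\,-\kappa\frac{y_i}{\Delta y_i}:\Delta y_i<0\Big\}. \tag{8}$$

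The Armijo condition is

$$\mathcal L(p+\alpha_p\Delta p)-\mathcal L(p)\le\eta\,\alpha_p\langle\nabla\mathcal L(p),\Delta p\rangle. \tag{9}$$

We make explicit two rules on which [10] relies in its Lemma 3 and in its appeal to the convergence of the Armijo method. Let $N=H+A^T(WY^{-1}+\lambda_dI)^{-1}A$.

**R1.** For a fixed $\lambda_0>0$, the parameter $\lambda_p\ge0$ is chosen so that $N+\lambda_pI\succeq\lambda_0I$. It remains bounded when $N$ does.

**R2.** Backtracking multiplies $\alpha_p$ by a fixed factor $\omega\in(0,1)$.

Figure 1 restates the algorithm with the line labels of [10]. The stopping tests are removed, since the theorem concerns limit points, and $\beta/0$ means $+\infty$.

```
Given z = (x,w,y) with w, y > 0, and 0 < η < 1/2, 0 < δ < q < 1, τ > 0.
r := ν(z), μ := min{δr, r²}, r_μ := ν_μ(z), β := β₀ ≥ 2mμ,
λ_d := min{r, 1/β₀}, k := 0, primal := 0.

RESET means: r := ν(z), μ := min{δr, r²}, r_μ := ν_μ(z),
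             λ_d := min{r_μ, 1/β}.

For s = 1, 2, ...
     Compute Δz, α_p, α_d by (7), (8);  ẑ := (p + α_p Δp, y + α_d Δy).
l1:  If primal = 0, ν(ẑ) ≤ qr and the factorization succeeds with λ_p = 0:
         z := ẑ, k := k+1, RESET.
     Else
l2:      primal := 1, β := 1/λ_d.
         Backtrack α_p until (9) holds;  p := p + α_p Δp.
l3:      If ‖∇L(p)‖ ≤ min{τ‖ρ‖, β/k} and y + βρ ≥ δμW⁻¹e:
l4:          ŷ := y + βρ.
l5:          If ν_μ(p,ŷ) ≤ q r_μ:
                 y := ŷ, r_μ := ν_μ(z), k := k+1, primal := 0.
                 If ν(z) ≤ qr: RESET.
l6:          Else β := 2β, λ_d := 1/β.
```

*Fig. 1. The algorithm of [10].*

Let $z^s=(x^s,w^s,y^s)$ be the point at the end of iteration $s$. An iteration is a *dual step* if it increases $k$, and a *penalty step* if it executes l6. The quantities $y,\mu,r,r_\mu$ change only at dual steps.

We also consider the following optional amendment.

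**l3′.** Proceed to l4 if the test l3 holds, and also if $y+\beta\rho\ge\delta\mu W^{-1}e$ and $\nu_\mu(p,y+\beta\rho)\le qr_\mu$.

The new alternative always produces a dual step. Everything in Section 5 applies with either l3 or l3′.

To see that the steps are defined, suppose that $w,y,\lambda_d>0$ and put $\beta=1/\lambda_d$. Eliminating $\Delta y=\beta(\rho+\Delta w-A\Delta x)$ from (7) gives

$$M\Delta p=-\nabla\mathcal L(p),\qquad M=\begin{bmatrix}H+\lambda_pI+\beta A^TA&-\beta A^T\\-\beta A&W^{-1}Y+\beta I\end{bmatrix}. \tag{10}$$

The lower right block of $M$ is positive definite, and its Schur complement is $N+\lambda_pI\succeq\lambda_0I$. Hence $M\succ0$ and (7) has a unique solution. The direction $\Delta p$ is zero or a descent direction, so backtracking terminates.

## 5. Convergence analysis

The first lemma records what the updating rules preserve.

**Lemma 1.** *Throughout the run, $w,y,r,\mu,\lambda_d$ are positive, $\beta$ is nondecreasing, and $\beta_0\ge2m\mu$. At the end of each iteration,*

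$$(q-\delta)\,r\le r_\mu\le(1+\delta)\,r. \tag{11}$$

**Proof.** We use induction on $s$. Since $r>0$ gives $\kappa<1$, rule (8) and the positivity test in l3 or l3′ keep $w$ and $y$ positive. Thus $\nu(z)\ge\|WYe\|>0$, and $r$ and $\mu$ stay positive.

At the start and after each RESET, $|r_\mu-r|\le\mu\le\delta r$, which gives (11). A dual step without RESET lowers $r_\mu$ and has $\nu(z)>qr$, so $r_\mu\ge\nu(z)-\mu>(q-\delta)r$. This proves (11), and therefore $\lambda_d>0$. Finally, $\lambda_d\le1/\beta$ at the end of each iteration, so l2 never lowers $\beta$, while $r$ and $\mu$ never increase. ∎

**Lemma 2.** *Assume (A1) and (A2), and let $D=\mathbb R^n\times\mathbb R^m_{++}$.*

*(i) A subset of $D$ on which $\rho$ is bounded is bounded.*

*(ii) For $\mu>0$, $\beta\ge2m\mu$ and $y\in\mathbb R^m$, the function $\mathcal L=\mathcal L_{\beta,\mu}(\cdot,y)$ is bounded below, and its sublevel sets are compact subsets of $D$.*

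**Proof.** Put $t=\|\rho\|$, $a=\min_ih_i(x)$ and $b=\max_ih_i(x)$. Since $w>0$, we have $a\ge-t$. A bound on $t$ therefore bounds $x$ by (4), and then bounds $w=h(x)+\rho$. This proves (i).

By (5), $a\le C$ and $\log(1+|b|)\le(C+t)^2$. For an index attaining $a$, we get $\log w_i\le w_i\le C+t$. For each of the other $m-1$ indices, $w_i\le|b|+t\le(1+t)(1+|b|)$, so $\log w_i\le t+(C+t)^2$. Hence, with $c$ independent of $p$,

$$\mathcal L(p)\ge\bar f+\Big(\frac\beta2-(m-1)\mu\Big)t^2-c(1+t)\ge\bar f+\mu t^2-c(1+t).$$

So $\mathcal L$ is bounded below. On a sublevel set $t$ is bounded, and so is $p$ by (i). Every term of $\mathcal L$ is then bounded below there, so each $-\mu\log w_i$ is bounded above. This keeps $w_i$ away from zero, and compactness follows by continuity. ∎

**Lemma 3.** *Assume (A1), (A2), (R1) and (R2). If there are finitely many dual steps and finitely many penalty steps, then $\{p^s\}$ lies in a compact subset of $D$ and $\nabla\mathcal L(p^s)\to0$, where $\mathcal L$ is formed with the final $y,\mu,\beta$.*

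**Proof.** Eventually every iteration is an Armijo step for the same function $\mathcal L$. By Lemma 2, the iterates stay in a compact subset of $D$ and the values $\mathcal L(p^s)$ converge.

Suppose that $p^s\to\bar p$ along a subsequence, with $\nabla\mathcal L(\bar p)\ne0$. By (R1), we may assume that $\lambda_p$ also converges. Then $M$ converges to a matrix $\bar M$, which is positive definite by the Schur complement argument after (10). The directions $\Delta p^s$ computed at $p^s$ converge to $d=-\bar M^{-1}\nabla\mathcal L(\bar p)$, and $\langle\nabla\mathcal L(\bar p),d\rangle=-2c$ for some $c>0$.

Since $\bar w>0$, $\eta<1$ and $\nabla\mathcal L$ is continuous, there is $\bar\alpha>0$ with the following properties for large $s$ in the subsequence. The trial step (8) is at least $\bar\alpha$, and

$$\langle\nabla\mathcal L(p^s+\alpha\Delta p^s),\Delta p^s\rangle\le\eta\langle\nabla\mathcal L(p^s),\Delta p^s\rangle\le-\eta c,\qquad 0\le\alpha\le\bar\alpha.$$

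Integrating shows that every step $\alpha\le\bar\alpha$ satisfies (9), so the accepted step is at least $\omega\bar\alpha$. Thus $\mathcal L$ falls by at least $\eta c\,\omega\bar\alpha$ infinitely often, a contradiction. ∎

We can now state the main result. Let $S$ be the set of dual steps if that set is infinite. Otherwise let $S$ be the set of penalty steps if that set is infinite. If both are finite, let $S$ consist of all iterations.

**Theorem 1.** *Assume (A1) and (A2). Run the algorithm, with rules (R1) and (R2), from any $x^0$ and any $w^0,y^0>0$. Then $\{x^s\}_{s\in S}$ is bounded, and each of its limit points $\bar x$ is stationary for $V$. More precisely:*

*(a) If there are infinitely many dual steps, then $\nu(z^s)\to0$ along $S$. Each $\bar x$ is a Fritz John point of (1), and is a KKT point if MFCQ holds at $\bar x$.*

*(b) If there are finitely many dual steps and infinitely many penalty steps, then the entire sequence $\{p^s\}$ is bounded, and each $\bar x$ has $V(\bar x)>0$.*

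*(c) If there are finitely many steps of both kinds, then each $\bar x$ is strictly feasible and solves (2) with $w=h(\bar x)$ and the final $\mu$ and $y$.*

*With l3′ in place of l3, alternative (c) cannot occur. Every feasible $\bar x$ is then a Fritz John point, and a KKT point under MFCQ.*

**Proof.** *Case (a).* A dual step with RESET multiplies $r$ by at most $q$. A dual step without RESET leaves $r$ fixed and multiplies $r_\mu$ by at most $q$. By the lower bound in (11), only finitely many dual steps of the second kind can occur in succession. Hence $r\to0$.

After every dual step $r_\mu=\nu_\mu(z^s)$, so

$$\nu(z^s)\le r_\mu+\mu\le(1+2\delta)\,r\to0,\qquad s\in S.$$

In particular $\rho\to0$ along $S$, and $\{p^s\}_{s\in S}$ is bounded by Lemma 2(i).

If $x^s\to\bar x$ along a subsequence of $S$, then $w^s\to h(\bar x)$, so $h(\bar x)\ge0$. Pass to a further subsequence on which $(1,y^s)/(1+\|y^s\|)$ converges, necessarily to a nonzero $(u_0,u)\ge0$. Dividing the relations $\sigma\to0$ and $WYe\to0$ by $1+\|y^s\|$ gives (3). Under MFCQ, $u_0>0$.

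*Case (b).* After the last dual step, $y,\mu,r_\mu$ are fixed and every iteration passes through l2. The value $\beta_s$ used in the line search of iteration $s$ is nondecreasing and tends to infinity.

By Lemmas 1 and 2, $\ell=\inf_D\mathcal L_{\beta_0,\mu}(\cdot,y)$ is finite. For $\beta>\beta_0$ define

$$\Phi_\beta(p)=\frac{\mathcal L_{\beta,\mu}(p,y)-\ell}{\beta-\beta_0}=\frac{\mathcal L_{\beta_0,\mu}(p,y)-\ell}{\beta-\beta_0}+\frac12\|\rho\|_2^2 .$$

The first expression shows that an Armijo step does not increase $\Phi_\beta$. The second has a nonnegative numerator, so $\Phi_\beta$ is nonincreasing in $\beta$ and is at least $\frac12\|\rho\|_2^2$. For all large $s$, therefore,

$$\tfrac12\|\rho(p^{s+1})\|_2^2\le\Phi_{\beta_{s+1}}(p^{s+1})\le\Phi_{\beta_{s+1}}(p^s)\le\Phi_{\beta_s}(p^s).$$

Thus $\rho(p^s)$ is bounded, and so is $\{p^s\}$ by Lemma 2(i).

Let $p^s\to(\bar x,\bar w)$ along a subsequence of penalty steps, and put $\bar\rho=\bar w-h(\bar x)$. At these steps l3 holds and l5 fails, so $\|\nabla\mathcal L\|\le\tau\|\rho\|$ and, by (6),

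$$0<qr_\mu<\nu_\mu(p^s,\hat y)\le\max\{1,\tau,\tau\|w^s\|\}\,\|\rho(p^s)\|.$$

Hence $\bar\rho\ne0$. By (6), the vectors $\nabla f-A^T\hat y$ and $W\hat y-\mu e$ are bounded along the subsequence. Also $\hat y>0$ and $\hat y/\beta_s\to\bar\rho$. Dividing by $\beta_s$ gives

$$A(\bar x)^T\bar\rho=0,\qquad\bar w_i\bar\rho_i=0\ \text{ for all } i,\qquad\bar\rho\ge0.$$

So $h(\bar x)=\bar w-\bar\rho$ is a difference of complementary nonnegative vectors, which means that $v(\bar x)=-\bar\rho$. Therefore $V(\bar x)>0$ and $A(\bar x)^Tv(\bar x)=0$.

*Case (c).* Eventually $y,\mu,\beta,k$ are fixed and l3 always fails, since passing it produces a dual or a penalty step. By Lemma 3, $\{p^s\}$ lies in a compact subset of $D$ and $\nabla\mathcal L(p^s)\to0$. For large $s$ we thus have $\|\nabla\mathcal L\|\le\beta/k$ and

$$y+\beta\rho-\delta\mu W^{-1}e=\nabla_w\mathcal L+(1-\delta)\mu W^{-1}e>0.$$

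The only way for l3 to fail is then $\tau\|\rho\|<\|\nabla\mathcal L\|$. Consequently $\rho\to0$, and (6) gives $\nu_\mu(p^s,y+\beta\rho)\to0$. Every limit point therefore solves (2), with $h(\bar x)=\bar w>0$.

Since $r_\mu$ is fixed and positive, the last two facts, positivity and $\nu_\mu\to0$, also show that l3′ would eventually produce another dual step. So this case is impossible with l3′. ∎

**Remark 1.** In case (a), $\nu(z^s)\to0$ makes $\bar x$ an approximate KKT point in the sense of [1]. If (A3) holds and $\bar x$ is a local minimizer, the active gradients are independent, so MFCQ holds and $\bar x$ is a KKT point.

## 6. Counterexamples

Both examples have $n=2$, $m=1$, $f\ge0$, $h\le2$, and $h(x)\to-\infty$ as $\|x\|\to\infty$. Since $\sqrt{\log(1+|h|)}\le1+|h|\le5-h$, they satisfy (A1) and (A2). In both, (A5) follows from the fact that $|t|^3$ and $\max\{t,0\}^3$ have Lipschitz second derivatives.

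**Example 1 (alternative (c) occurs).** Let

$$f(x)=\tfrac14(x_1-2)^2+\tfrac12x_2^2+\tfrac13|x_2|^3,\qquad h(x)=2-x_1^2-\max\{|x_2|-1,0\}^3 .$$

Here $f$ is strongly convex and $h$ is concave. The unique minimizer is $(\sqrt2,0)$, where $\nabla h\neq0$ and the multiplier is positive. So (A3) and (A4) hold.

Run the unamended algorithm with $\delta=1/8$ and $q=1/5$ from $x^0=(1,1)$, $w^0=1$, $y^0=1/4$. Then $r=2$ and $\mu=1/4$.

At any point with $x=(1,t)$, $0<t\le1$, $w=1$ and $y=1/4$, we have

$$\rho=0,\quad wy=\mu,\quad\sigma=(0,\,t+t^2)^T,\quad A=(-2,\,0),\quad H=\operatorname{diag}(1,\,1+2t).$$

The solution of (7) is

$$\Delta x_1=\Delta w=\Delta y=0,\qquad\Delta x_2=-\frac{t+t^2}{1+2t+\lambda_p}\in(-t,0).$$

Any steplength in $(0,1]$ thus leads to another point of the same form.

The first trial point has $t\ge1/3$, so $\nu(\hat z)\ge4/9>2/5=qr$. Line l1 rejects it, and `primal` becomes 1. At every subsequent point, $\|\nabla\mathcal L\|=t+t^2>0=\tau\|\rho\|$, so l3 never holds. By Lemma 3, $x^s\to(1,0)$.

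At this limit $h=1$ and $\nabla f=(-1/2,0)^T$. It is feasible and is not even a Fritz John point, so (II) fails. The step of [10] that breaks down is the claim that its inequality (49) is eventually satisfied.

**Example 2 (the constraint qualification cannot be dropped).** Let

$$f(x)=\tfrac12(x_1+2)^2,\qquad h(x)=g(x_2)-x_1^2,\qquad g(t)=3t^2-2|t|^3.$$

The critical points of $g$ are $0$ and $\pm1$, with $g(0)=0$, $g(\pm1)=\max g=1$, $g''(0)=6$ and $g''(\pm1)=-6$.

We first check (A3). On the feasible set $\partial f/\partial x_1\ge1$, so every local minimizer has $h=0$. The only point with $h=0$ and $\nabla h=0$ is the origin. It is not a local minimizer, because $(-\sqrt{g(t)},t)$ is feasible and has smaller $f$ for small $t\ne0$. At the other points with $h=0$, the KKT conditions leave only $(-1,\pm1)$. There $\nabla h\ne0$, $y=1/2$ and $H=\operatorname{diag}(2,3)$, so (A3) holds.

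A stationary point of $f-\mu\log h$ in $\{h>0\}$ has $x_2=\pm1$. Its Hessian dominates $\operatorname{diag}(1+2\mu/h,\,6\mu/h)$, so (A4) holds.

Start with $x_2^0=0$ and any admissible parameters, using l3 or l3′. When $x_2=0$, the second scalar equation of (7) is $(\lambda_p-6y)\Delta x_2=0$. Its coefficient is a diagonal entry of $N+\lambda_pI$ and is therefore positive. All iterates thus remain on the line $x_2=0$.

On this line $h=-x_1^2$ and $A^Tv=(2x_1^3,0)^T$. There is no strictly feasible point and no infeasible stationary point of $V$, so alternatives (b) and (c) are excluded. By Theorem 1(a), $x^s\to0$ along the dual steps. The origin is feasible, but $\nabla h(0)=0$ and $\nabla f(0)=(2,0)^T$, so it is not a KKT point.

## 7. Concluding remarks

Under (A1), (A2) and rules (R1), (R2), Theorem 1 describes every run of the algorithm without any hypothesis on its iterates. Example 1 shows that assertion (II) of [10] cannot hold for all iterates of the unamended algorithm. Example 2 shows that its KKT form needs a constraint qualification, even along the dual steps and even with l3′.

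One part of the printed statement remains undecided. In alternatives (a) and (b), we do not know whether assertion (I) holds for limit points of the iterates outside $S$.

## References

[1] R. Andreani, G. Haeser and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60, 627–641, 2011.

[2] P. Armand and R. Omheni, *A mixed logarithmic barrier-augmented Lagrangian method for nonlinear optimization*, Journal of Optimization Theory and Applications, 173, 523–547, 2017.

[3] D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, 1995.

[4] E. G. Birgin and J. M. Martínez, *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, 2014.

[5] E. G. Birgin, A. De Marchi and P. Mehlitz, *Elastically safeguarded augmented Lagrangian methods*, arXiv:2607.02697, 2026.

[6] R. H. Byrd, J. C. Gilbert and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Mathematical Programming, 89, 149–185, 2000.

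[7] F. E. Curtis, N. I. M. Gould, H. Jiang and D. P. Robinson, *Adaptive augmented Lagrangian methods: algorithms and practical numerical experience*, arXiv:1408.4500, 2014.

[8] A. De Marchi, *Regularized interior point methods for constrained optimization and control*, arXiv:2210.15825, 2022.

[9] J. Eckstein and C. Yu, *Two innovations in inexact augmented Lagrangian methods for convex optimization*, arXiv:2503.11809, 2025.

[10] I. Griva, D. F. Shanno, R. J. Vanderbei and H. Y. Benson, *Global convergence of a primal-dual interior-point method for nonlinear programming*, Algorithmic Operations Research, 3, 12–29, 2008.

[11] R. J. Vanderbei and D. F. Shanno, *An interior-point algorithm for nonconvex nonlinear programming*, Computational Optimization and Applications, 13, 231–252, 1999.
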